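\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath,a4wide}

\numberwithin{equation}{section}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[The Riemann integrable Hardy algebra]{The smallest closed GCD algebra between the disc algebra and the Hardy algebra, and its role in control theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\calR$ be the algebra of bounded holomorphic functions in the right half-plane which extend continuously to almost every point of the imaginary axis, that is, whose frequency response is locally Riemann integrable. It is a proper closed subalgebra of the Hardy algebra $H^\infty$. Writing $B$ for a subalgebra of $H^\infty$ which contains the stable rational functions, we prove the following:
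\begin{enumerate}
\item $\calR$ is a coherent, projective free GCD domain, the corona theorem holds in $\calR$, and $H^\infty$ is faithfully flat over $\calR$.
\item If $B$ is closed and is a GCD domain, then $B$ contains $\calR$.
\item If $B$ is closed, is coherent and satisfies the corona theorem, then $B$ contains $\calR$.
\item If $B$ is a Banach algebra in some norm, is inverse-closed in $H^\infty$ and is a GCD domain, then its norm is equivalent to the supremum norm, and $B$ contains $\calR$.
\end{enumerate}
Thus, among the Banach algebras $B$ which are closed or inverse-closed in $H^\infty$, there is a smallest one over which every plant has a weakly coprime factorization, and it is $\calR$.
\end{abstract}
\maketitle

\section{Introduction}

The purpose of this article is to determine how much of the Hardy algebra is needed in the factorization approach to linear control theory.

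In this approach one fixes an integral domain $B$ of stable transfer functions, and a plant is a matrix over its field of fractions $\mF(B)$. What can be done with plants depends on the algebra of $B$. Every scalar plant has a weakly coprime factorization exactly when $B$ is a GCD domain, and the same statement for all matrix plants requires in addition that $B$ be coherent; see Quadrat \cite{Q}. Both properties hold in the ring $RH^\infty$ of rational functions which are bounded in
\[
\mC_{\scriptscriptstyle>0}:=\{s\in\mC:\operatorname{Re}(s)>0\}.
\]
They also hold in the Hardy algebra $H^\infty$ of all bounded holomorphic functions in $\mC_{\scriptscriptstyle>0}$, by results of von Renteln \cite{vR} and of McVoy and Rubel \cite{McR}.

For the familiar Banach algebras in between, the answers have been negative. Coherence fails for the disc algebra \cite{McR}, for the Wiener algebra \cite{MvR}, and for the algebra $\mathcal A_+$ of Laplace transforms of finite measures on $[0,+\infty)$ without singular continuous part \cite{Sas08}. It fails for the algebra of bounded holomorphic functions continuous on a given boundary set $S$, when $S$ contains one of its limit points \cite{Sas07}. The Wiener--Laplace algebra is neither coherent nor a GCD domain \cite{MS}. Mortini \cite{M} has given a general criterion for the noncoherence of function algebras on metrizable spaces.

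Our starting point is the article \cite{FS} of Frentz and Sasane. They regard $H^\infty$ as too large for control theory, since many of its elements describe no physical system, and they propose instead the uniform closure $A_0+AP_+$ of $\mathcal A_+$. Here $A_0$ consists of the functions in $H^\infty$ which are continuous in the closed half-plane and vanish at infinity, and $AP_+$ is the closed span of the delays $e^{-st}$, $t\geq0$. They obtain a corona theorem and projective freeness for $A_0+AP_+$, but find once more that the ring is neither a GCD domain nor coherent.

This raises three questions. Can the missing properties be recovered without going all the way to $H^\infty$? Which functions have to be added? Could a different norm help? The answers are given in terms of the following algebra.

\begin{definition}
The \emph{Riemann integrable Hardy algebra} is
\[
\calR:=\Big\{f\in H^\infty:\ \lim_{\mC_{>0}\ni s\to i\omega}f(s)\text{ exists for almost every }\omega\in\mathbb R\Big\},
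\]
with pointwise operations and the supremum norm $\|\cdot\|_\infty$.
\end{definition}

The limit is unrestricted, and not merely nontangential. The name is explained by Proposition~\ref{descriptions}, where we also show that $\calR$ is the closure of $\mF(A_0+AP_+)\cap H^\infty$, the set of $L^2$-stable plants over $A_0+AP_+$. The first main result says that $\calR$ has the algebraic properties which $A_0+AP_+$ lacks. The terminology is recalled in Section~\ref{prel}.

\begin{theorem}\label{positive}
$\calR$ is a closed subalgebra of $H^\infty$, and $A_0+AP_+\subsetneq\calR\subsetneq H^\infty$. Moreover:
\begin{enumerate}
\item $\calR$ has the corona property.
\item The kernel of every matrix over $\calR$ is a free module of finite rank. In particular, $\calR$ is a coherent, projective free GCD domain.
\item $H^\infty$ is faithfully flat over $\calR$. If a linear system $Fx=b$ with data over $\calR$ has a solution over $H^\infty$ with $\|x\|_\infty<\gamma$, then it has such a solution over $\calR$.
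\end{enumerate}
\end{theorem}

We know of no earlier example of a proper closed subalgebra of $H^\infty$ which contains $RH^\infty$ and is coherent or a GCD domain. The second main result says that $\calR$ is not just one example among many: each of its elements is forced upon us.

\begin{theorem}\label{smallest}
Let $B$ be a closed subalgebra of $H^\infty$ which contains $RH^\infty$. Suppose that
\begin{itemize}
\item[(a)] $B$ is a GCD domain, or
\item[(b)] $B$ is coherent and has the corona property.
\end{itemize}
Then $\calR\subset B$.
\end{theorem}

The third main result says that, for inverse-closed algebras, the GCD property forces the norm as well.

\begin{theorem}\label{norm}
Let $B$ be an inverse-closed subalgebra of $H^\infty$ which contains $RH^\infty$ and is a Banach algebra in some norm. If $B$ is a GCD domain, then this norm is equivalent to $\|\cdot\|_\infty$, and $\calR\subset B$.
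\end{theorem}

So a closed or inverse-closed Banach algebra between $RH^\infty$ and $H^\infty$ fails to be a GCD domain as soon as it omits a single element of $\calR$, such as $e^{-1/s}$. Besides $\mathcal A_+$ and $A_0+AP_+$, this applies (on the disc) to the analytic H\"older algebras, to the multiplier algebra of the Dirichlet space, and to $H^\infty\cap VMO$. Coherence does not force the norm in this way, as an example will show. We do not know whether the corona property can be omitted from Theorem~\ref{smallest}(b), or inverse-closedness from Theorem~\ref{norm}.

The consequences for control theory are these:
\begin{enumerate}
\item Factorization: every matrix plant over $\calR$, and so every plant considered in \cite{FS}, has weakly coprime factorizations over $\calR$ (Corollary~\ref{plants}). No smaller closed or inverse-closed Banach algebra containing $RH^\infty$ provides them for all of its own plants.
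\item Stabilization: a plant over $\calR$ which is stabilizable over $H^\infty$ is stabilizable over $\calR$ (Corollary~\ref{plants}).
\item Performance: a model matching problem with data over $\calR$ has the same infimum over $\calR$ as over $H^\infty$ (Proposition~\ref{matching}).
\item Modelling: $\calR$ consists of exactly those stable systems which are covered by a rational nominal model with a rational additive uncertainty weight of arbitrarily small mean (Proposition~\ref{descriptions}).
\end{enumerate}
The remaining sections are arranged in this way:
\begin{enumerate}
\item Section~\ref{prel} fixes the notation and lists the classical results that we use.
\item Section~\ref{approx} treats approximation in $\calR$ and the corona theorem.
\item Section~\ref{kernels} completes the proof of Theorem~\ref{positive}.
\item Sections~\ref{minimal} and~\ref{rigidity} contain the proofs of Theorems~\ref{smallest} and~\ref{norm}.
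\item Section~\ref{example} gives the example mentioned above.
\end{enumerate}

\section{Preliminaries and notation}\label{prel}

All algebras are complex and all matrices are finite. For a matrix function, $\|\cdot\|_\infty$ is the supremum of the operator norm.

From now on we work in the unit disc $\mD$, by means of $z=(s-1)/(s+1)$. The unit circle $\mT$ carries normalized Lebesgue measure, and elements of $H^\infty$ are identified with their radial boundary functions. The ring $RH^\infty$ becomes the ring of rational functions without poles in $\overline{\mD}$, and its closure $\mC+A_0$ becomes the disc algebra $A$. For a function or matrix $f$ over $H^\infty$ and $\zeta\in\mT$, put
\[
\osc(f,\zeta):=\lim_{\delta\to0}\operatorname{diam}\{f(z):z\in\mD,\ |z-\zeta|<\delta\}.
\]
This is upper semicontinuous in $\zeta$, and it vanishes exactly when $f$ has a limit at $\zeta$. By the Poisson formula, it vanishes if the boundary function agrees almost everywhere with a bounded function which is continuous at $\zeta$. For $S\subset\mT$ let
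\[
A_S:=\{f\in H^\infty:\osc(f,\zeta)=0\text{ for all }\zeta\in S\}.
\]
Then $\calR$ is the union of the algebras $A_S$ over all sets $S$ of full measure.

\begin{definition}
Let $B$ be a unital subalgebra of $H^\infty$.
\begin{enumerate}
\item $B$ is \emph{inverse-closed} if $f\in B$ and $1/f\in H^\infty$ imply $1/f\in B$.
\item $B$ has the \emph{corona property} if, whenever $f_1,\dots,f_n\in B$ and $\inf_{\mD}\sum_j|f_j|>0$, there are $x_1,\dots,x_n\in B$ with $\sum_jf_jx_j=1$.
\item $H^\infty$ is \emph{faithfully flat} over $B$ if, for every system $Fx=b$ with data over $B$, each solution over $H^\infty$ is the sum of a solution over $B$ and an $H^\infty$-linear combination of solutions over $B$ of $Fx=0$.
\end{enumerate}
\end{definition}

Carleson's theorem says that $H^\infty$ has the corona property \cite[Chapter VIII]{G}. Condition (3) is equivalent to the usual definition by tensor products \cite[Chapter I, \S3]{Bo}.

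\begin{definition}
An integral domain $B$ is
\begin{enumerate}
\item a \emph{GCD domain} if any two elements have a greatest common divisor, or equivalently, if the intersection of any two principal ideals is principal;
\item \emph{coherent} if the intersection of any two finitely generated ideals is finitely generated;
\item \emph{projective free} if all its finitely generated projective modules are free.
\end{enumerate}
\end{definition}

The ideal $(f_1,\dots,f_m)\cap(g_1,\dots,g_n)$ is a homomorphic image of the kernel of the row $(f_1,\dots,f_m,-g_1,\dots,-g_n)$. Hence $B$ is coherent if kernels of matrices over $B$ are finitely generated.

\begin{definition}
Let $P=ND^{-1}$, where $N\in B^{n\times k}$, $D\in B^{k\times k}$ and $\det D\neq0$, and put $K=\binom DN$. The factorization is \emph{weakly right coprime} over $B$ if $u\in\mF(B)^k$ and $Ku\in B^{k+n}$ imply $u\in B^k$. It is \emph{right coprime} if $K$ has a left inverse over $B$. The left notions are obtained by transposition.
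\end{definition}

We use Nakayama's lemma in the following form: if $M$ is a finitely generated $B$-module with zero annihilator and $I$ is an ideal with $IM=M$, then $I=B$. We also need the following classical facts. See \cite{G,Ho} for the first two, \cite{RR,WM} for the next three, and \cite{Ca} for the last.

\begin{proposition}\label{classical}\mbox{}
\begin{enumerate}
\item {\rm(Fatou)} If $E\subset\mT$ is a closed null set, there is $p\in A$ with $p=1$ on $E$ and $|p|<1$ on $\overline\mD\setminus E$.
\item {\rm(Smirnov)} If $f,g\in H^\infty$, $g$ is outer and $f/g$ is essentially bounded on $\mT$, then $f/g\in H^\infty$.
\item {\rm(Beurling--Lax)} A nonzero closed subspace of $(H^2)^n$ which is invariant under multiplication by $z$ equals $\Theta(H^2)^l$ for some $l$ and some $\Theta\in(H^\infty)^{n\times l}$ with $\Theta^*\Theta=I$ almost everywhere on $\mT$.
\item If $G\in(H^\infty)^{k\times k}$ and $\det G\not\equiv0$, then $G=O\Phi$, where $O,\Phi\in(H^\infty)^{k\times k}$, $\det O$ is outer and $\Phi$ is unitary almost everywhere on $\mT$. {\rm(}This is the inner-outer factorization of the transpose of $G$.{\rm)}
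\item {\rm(Wiener--Masani)} If $W\in L^\infty(\mT)^{k\times k}$ is positive definite almost everywhere and $\log\det W\in L^1$, then $W=V^*V$ for some $V\in(H^\infty)^{k\times k}$ with $\det V$ outer.
\item {\rm(Carleman)} If $w$ and $\varepsilon>0$ are continuous functions on $\mathbb R$, there is an entire function $g$ with $|w-g|<\varepsilon$ on $\mathbb R$.
\end{enumerate}
\end{proposition}

\section{Approximation and the corona theorem for $\calR$}\label{approx}

We start with the elementary properties of $\calR$. The last of them will be used repeatedly.

\begin{lemma}\label{basic}
$\calR$ is a closed subalgebra of $H^\infty$ with $A_0+AP_+\subsetneq\calR\subsetneq H^\infty$, and
\begin{equation}\label{division}
\mF(\calR)\cap H^\infty=\calR.
\end{equation}
In particular, $\calR$ is inverse-closed.
\end{lemma}

\begin{proof}
Each $A_S$ is a closed subalgebra, and any countable subset of $\calR$ lies in one $A_S$ with $S$ of full measure. So $\calR$ is a closed subalgebra. We have $A_0+AP_+\subset A_{\mT\setminus\{1\}}$, whereas $\calR$ contains a singular inner function with its singularity at $-1$. A Blaschke product whose zeros accumulate at every point of $\mT$ is not in $\calR$, since its limit would be zero almost everywhere.

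Finally, let $f,g\in\calR$ and $g\not\equiv0$. At almost every point of $\mT$ both functions have limits and the limit of $g$ is not zero. There $f/g$ has a limit too, and \eqref{division} follows.
\end{proof}

The next proof uses localization by a partition of unity, a method which is well known in the study of the algebras $A_S$; see D\'etraz \cite{D}, Stray \cite{St}, and Davie, Gamelin and Garnett \cite{DGG}.

\begin{proposition}\label{matching}
Let $T_1,T_2,T_3$ be matrices over $\calR$ and $Q$ a matrix over $H^\infty$, of compatible sizes. For every $\varepsilon>0$ there are an open set $U\subset\mT$ of full measure and a matrix $Q'$ over $A_U$ such that
\[
\|T_1-T_2Q'T_3\|_\infty\leq\|T_1-T_2QT_3\|_\infty+\varepsilon.
\]
\end{proposition}

\begin{proof}
Put $\gamma=\|T_1-T_2QT_3\|_\infty$ and fix $\eta>0$. The set
\[
U=\{\zeta\in\mT:\osc(T_i,\zeta)<\eta\text{ for }i=1,2,3\}
\]
is open and has full measure. It is covered by open discs $\Delta$ such that each $T_i(\Delta\cap\mD)$ has diameter less than $\eta$. Choose a locally finite smooth partition of unity $(\varphi_j)_{j\geq1}$ on $U$ such that $\varphi_j$ has compact support in $U\cap\Delta_j$, where $\Delta_j$ is one of these discs.

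Write $Q_r(\zeta)=Q(r\zeta)$. The sum of the norms of the Fourier coefficients of negative index of $\varphi_j(Q_r-Q)$ is at most
\[
\|Q\|_\infty\sum_{k\geq0}(1-r^k)\sum_{l>k}|\widehat{\varphi_j}(-l)|
\leq(1-r)\|Q\|_\infty\sum_{l\geq1}l^2|\widehat{\varphi_j}(-l)|.
\]
Choose $r_j<1$ so close to $1$ that this is at most $2^{-j}\eta$ and that $r_j\zeta\in\Delta_j$ for all $\zeta$ in the support of $\varphi_j$. Let $v_j$ be the part of the Fourier series of $\varphi_j(Q_{r_j}-Q)$ with negative indices. Then $v_j$ is continuous on $\mT$, and $\|v_j\|_\infty\leq2^{-j}\eta$. Define, almost everywhere on $\mT$,
\[
Q':=Q+\sum_j\big(\varphi_j(Q_{r_j}-Q)-v_j\big)=\sum_j\varphi_jQ_{r_j}-\sum_jv_j .
\]
The partial sums of the first series are uniformly bounded matrices over $H^\infty$, and they converge almost everywhere. So $Q'$ is a matrix over $H^\infty$. The last expression is continuous on $U$, and so $Q'$ is a matrix over $A_U$.

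For almost every $\zeta$ in the support of $\varphi_j$ we have $\|T_i(\zeta)-T_i(r_j\zeta)\|\leq\eta$, and hence
\[
\|T_1(\zeta)-T_2(\zeta)Q(r_j\zeta)T_3(\zeta)\|\leq\gamma+\eta+\eta\|Q\|_\infty(\|T_2\|_\infty+\|T_3\|_\infty).
\]
Multiply by $\varphi_j(\zeta)$ and sum over $j$. The term $\sum_jv_j$ contributes at most $\eta\|T_2\|_\infty\|T_3\|_\infty$. Thus $\|T_1-T_2Q'T_3\|_\infty\leq\gamma+C\eta$ with $C$ independent of $\eta$, and we take $\eta=\varepsilon/C$.
\end{proof}

\begin{corollary}\label{dense}
The union of the algebras $A_U$, over all open sets $U\subset\mT$ of full measure, is dense in $\calR$.
\end{corollary}

\begin{proof}
Given $f\in\calR$, take $T_1=Q=f$ and $T_2=T_3=1$.
\end{proof}

\begin{corollary}\label{corona}
$\calR$ has the corona property.
\end{corollary}

\begin{proof}
Let $f$ be a row over $\calR$ which is bounded away from zero in $\mD$. Carleson's theorem gives a column $Q$ over $H^\infty$ with $fQ=1$. By Proposition~\ref{matching} there is a column $Q'$ over $\calR$ with $\|1-fQ'\|_\infty<1$. Then $fQ'$ is invertible in $\calR$, and $x=Q'(fQ')^{-1}$ satisfies $fx=1$.
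\end{proof}

Corollary~\ref{corona} also follows from the known corona theorem for $A_S$ \cite{D,SasAS}. We end the section with the descriptions of $\calR$ announced in the introduction.

\begin{proposition}\label{descriptions}
For $f\in H^\infty$ the following are equivalent:
\begin{enumerate}
\item $f\in\calR$.
\item $f$ agrees almost everywhere on $\mT$ with a Riemann integrable function.
\item For every $\varepsilon>0$ there are $r,w\in RH^\infty$ such that $|f-r|\leq|w|$ almost everywhere on $\mT$ and $\int_\mT|w|<\varepsilon$.
\item $f$ belongs to the closure of $\mF(A_0+AP_+)\cap H^\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1)$\Rightarrow$(2): Choose a cluster value of $f$ at each point of $\mT$. The resulting bounded function is continuous wherever $\osc(f,\cdot)=0$, so Lebesgue's criterion applies.

(2)$\Rightarrow$(3): There are continuous functions $u$ and $v\geq0$ with $|f-u|\leq v$ almost everywhere and $\int v<\varepsilon$. If $\sigma_n$ denotes the Fej\'er mean, then for large $n$
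\[
|f-\sigma_nf|\leq v+|u-\sigma_nu|+\sigma_nv\leq2v+\varepsilon.
\]
Take $r=\sigma_nf$. To obtain $w$, multiply a trigonometric polynomial lying between $2v+\varepsilon$ and $2v+2\varepsilon$ by a high power of $z$. Then $\int|w|<4\varepsilon$.

(3)$\Rightarrow$(1): The Poisson formula gives $\osc(f,\cdot)\leq2|w|$ on $\mT$. Hence $\int\osc(f,\cdot)=0$.

(1)$\Leftrightarrow$(4): Let $h\in A_U$, with $U$ open and of full measure, and take $p$ from Proposition~\ref{classical}(1) for $E=\mT\setminus U$. Then $(1-p)h\in A$, and so $h\in\mF(A)\subset\mF(A_0+AP_+)$. Thus (1) implies (4), by Corollary~\ref{dense}. The converse follows from Lemma~\ref{basic}.
\end{proof}

\section{$\calR$ is a coherent GCD domain}\label{kernels}

Over $H^\infty$, the Beurling--Lax theorem supplies a basis for the kernel of a matrix; compare \cite{Sm,Q}. That basis is normalized, and normalization can destroy continuity \cite{T}. We shall therefore normalize only approximately, with respect to a real analytic weight. The gain comes from the following form of Schwarz reflection.

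\begin{lemma}\label{reflection}
Let $V\in(H^\infty)^{k\times k}$ and $\zeta\in\mT$. Suppose that $V^{-1}$ exists and is bounded in the part of $\mD$ near $\zeta$, and that $V^*V$ agrees almost everywhere on an arc around $\zeta$ with a real analytic function $W$. Then $V$ extends holomorphically to a neighbourhood of $\zeta$.
\end{lemma}

\begin{proof}
Extend $W$ holomorphically to a neighbourhood of $\zeta$. The function $\big(V(1/\bar z)^*\big)^{-1}W(z)$ is bounded and holomorphic for $|z|>1$ near $\zeta$. Its radial limits equal $(V^*)^{-1}V^*V=V$ almost everywhere. By Morera's theorem and dominated convergence, it continues $V$ across the circle.
\end{proof}

\begin{theorem}\label{basis}
Let $F\in\calR^{m\times n}$ have rank $n-k$ over $\mF(\calR)$, where $k\geq1$. There is a matrix $K\in\calR^{n\times k}$ of rank $k$ such that
\[
\{x\in(H^\infty)^n:Fx=0\}=K(H^\infty)^k\quad\text{and}\quad\{x\in\calR^n:Fx=0\}=K\calR^k.
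\]
\end{theorem}

\begin{proof}
By Proposition~\ref{classical}(3), the kernel of $F$ in $(H^2)^n$ is $\Theta(H^2)^l$, with $\Theta^*\Theta=I$ on $\mT$. Since $|\Theta y|=|y|$ on $\mT$, the kernel in $(H^\infty)^n$ is $\Theta(H^\infty)^l$. Comparing dimensions over $\mF(H^\infty)$ gives $l=k$. We shall find a matrix, invertible over $H^\infty$, which transforms $\Theta$ into a matrix over $\calR$.

\medskip
\noindent{\bf Step 1: removing an inner factor.} Clearing denominators in a basis of the kernel over $\mF(\calR)$, we obtain $N\in\calR^{n\times k}$ of rank $k$ with $FN=0$. Then $N=\Theta G$, where $G\in(H^\infty)^{k\times k}$ and $\det G\not\equiv0$. Write $G=O\Phi$ as in Proposition~\ref{classical}(4), and put $N_1=\Theta O$, so that $N=N_1\Phi$.

Let $\nu\in\calR$ be a nonzero $k\times k$ minor of $N$. It is the product of $\det\Phi$ and a minor of the bounded matrix $N_1$. Hence $|\det\Phi|\geq c|\nu|$ in $\mD$ for some $c>0$. At almost every $\zeta\in\mT$ the function $\nu$ has a nonzero limit, and then $\Phi^{-1}$ is bounded near $\zeta$. Lemma~\ref{reflection}, with $W=I$, shows that $\Phi$ is a matrix over $\calR$. By \eqref{division}, so is the bounded matrix $N_1=N\Phi^{-1}$.

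\medskip
\noindent{\bf Step 2: a real analytic weight.} On $\mT$ put $W=N_1^*N_1=O^*O$. At almost every $\zeta\in\mT$ the matrix $N_1$ has a limit of rank $k$. Such a point lies in an open arc on which, almost everywhere,
\[
\tfrac12W\leq W(\zeta)\leq2W.
\]
Let $U$ be the union of these arcs with the point $1$ removed. It is open and has full measure. Patching the constant matrices $W(\zeta)$ with a partition of unity gives a continuous positive definite function $W_1$ on $U$ with $\frac12W\leq W_1\leq2W$ almost everywhere.

Each component of $U$ is real analytically diffeomorphic to $\mathbb R$. Apply Proposition~\ref{classical}(6) to the entries of $W_1$, and take the Hermitian part of the result. This gives a real analytic Hermitian function $W_2$ on $U$ such that, at each point, $\|W_2-W_1\|$ is less than half the least eigenvalue of $W_1$. Therefore
\begin{equation}\label{comparable}
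\tfrac14W\leq W_2\leq4W\quad\text{almost everywhere on }\mT.
\end{equation}

\medskip
\noindent{\bf Step 3: factorizing the weight.} Since $\log\det W=2\log|\det O|$ is integrable, \eqref{comparable} and Proposition~\ref{classical}(5) give $W_2=V^*V$, with $V\in(H^\infty)^{k\times k}$ and $\det V$ outer. In $\mD$, the function $\log|\det V|$ is the Poisson integral of $\frac12\log\det W_2$, which is integrable on $\mT$ and continuous on $U$. So $V^{-1}$ is bounded near each point of $U$. By Lemma~\ref{reflection}, $V$ is a matrix over $\calR$.

By \eqref{comparable}, both $OV^{-1}$ and $VO^{-1}$ have norm at most $2$ almost everywhere on $\mT$. As $\det V$ and $\det O$ are outer, Cramer's rule and Proposition~\ref{classical}(2) show that both are matrices over $H^\infty$. Put
\[
K:=\Theta\,(OV^{-1})=N_1V^{-1}.
\]
The first expression shows that $K$ is bounded, has rank $k$, and satisfies $K(H^\infty)^k=\Theta(H^\infty)^k$. The second expression and \eqref{division} show that $K$ is a matrix over $\calR$.

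Finally, let $x\in\calR^n$ and $Fx=0$. Then $x=Ky$ with $y\in(H^\infty)^k$. Since $K$ has rank $k$, the entries of $y$ lie in $\mF(\calR)$, and hence in $\calR$ by \eqref{division}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{positive}]
The first sentence is contained in Lemma~\ref{basic}, and (1) is Corollary~\ref{corona}.

By Theorem~\ref{basis}, kernels are free of finite rank, and so $\calR$ is coherent. For nonzero $f,g\in\calR$ the kernel of $(f,-g)$ has one generator. Thus $f\calR\cap g\calR$ is principal, and $\calR$ is a GCD domain. A finitely generated projective module is isomorphic to the kernel of an idempotent matrix, and is therefore free. This proves (2).

For (3), let $x$ be a solution of $Fx=b$ over $H^\infty$. Apply Theorem~\ref{basis} to the matrix $(F,-b)$ to get a matrix $\widetilde K$ over $\calR$, with last row $\kappa$. We have $\binom x1=\widetilde Ky$ for some $y$ over $H^\infty$, and so $\kappa y=1$. By (1) there is $y'$ over $\calR$ with $\kappa y'=1$. Then $\widetilde Ky'=\binom{x_0}1$, where $x_0$ is a solution over $\calR$.

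If $F$ is injective, then $x=x_0$ and there is nothing more to prove. Otherwise $x=x_0-KQ$, with $K$ as in Theorem~\ref{basis} and $Q$ over $H^\infty$. This is faithful flatness. If $\|x\|_\infty<\gamma$, then Proposition~\ref{matching} gives $Q'$ over $\calR$ such that the solution $x_0-KQ'$ has norm less than $\gamma$.
\end{proof}

Recall that a plant $P$ is \emph{stabilizable over} $B$ if there is a matrix $C$ over $\mF(B)$ such that $\big(\begin{smallmatrix}I&-P\\-C&I\end{smallmatrix}\big)$ has an inverse with entries in $B$. A plant with right and left coprime factorizations is stabilizable \cite[Chapter 8]{V}. Over $H^\infty$ the converse holds \cite{Sm}.

\begin{corollary}\label{plants}
Every matrix $P$ over $\mF(\calR)$ has weakly right and weakly left coprime factorizations over $\calR$. If $P$ is stabilizable over $H^\infty$, then it has right and left coprime factorizations over $\calR$, and it is stabilizable over $\calR$.
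\end{corollary}

\begin{proof}
Write $P=N_0/d_0$ with $N_0\in\calR^{n\times k}$ and $0\neq d_0\in\calR$. Apply Theorem~\ref{basis} to $(-N_0,d_0I_n)$, and write $K=\binom DN$. Then $N=PD$, and $\det D\neq0$ because $K$ has rank $k$. The factorization $P=ND^{-1}$ is weakly right coprime, since the columns of $K$ form a basis of the kernel over $\calR$.

If $P$ is stabilizable over $H^\infty$, a right coprime factorization gives matrices $K'$ and $L$ over $H^\infty$ with $LK'=I_k$ and with the columns of $K'$ in the kernel. So $K'=KG$ with $G$ square over $H^\infty$. From $LKG=I_k$ we get $GLK=I_k$. By Theorem~\ref{positive}(3), $K$ has a left inverse over $\calR$. The left factorizations are obtained by transposition.
\end{proof}

\begin{remark}
The algebras $A_S$ have Bass stable rank one \cite{SasAS}, and hence so does their directed union $\calR$. The remaining property examined in \cite{FS} is the pre-Bezout property, that a greatest common divisor is a linear combination of the two given elements. The argument given there shows that no GCD domain between $A_0+AP_+$ and $H^\infty$ has it. Indeed, a common divisor of the outer function $1/(s+1)$ and the inner function $e^{-s}$ is invertible in $H^\infty$, while their linear combinations tend to zero as $s\to+\infty$.
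\end{remark}

\section{$\calR$ is the smallest closed GCD algebra containing $RH^\infty$}\label{minimal}

For an integral domain $B$ and $h\in\mF(B)$, consider the ideal of denominators
\[
I_h:=\{b\in B:bh\in B\}.
\]
These ideals, together with peak functions, are the usual tools in proofs of noncoherence \cite{MvR,Sas08,FS,M}. We shall use them to show that $1\in I_h$, that is, to put functions into $B$.

\begin{lemma}\label{denominators}
If $B$ is coherent, then $I_h$ is finitely generated. If $B$ is a GCD domain, then $I_h$ is principal.
\end{lemma}

\begin{proof}
We may assume that $h=f/g$ with $f,g\in B$ nonzero. Multiplication by $f$ is then an isomorphism of $I_h$ onto $fB\cap gB$.
\end{proof}

The next lemma is what allows us to do without any spectral hypothesis in Theorem~\ref{smallest}(a). It is suggested by the theorem of Douglas, Shapiro and Shields \cite{DSS} that lacunary series are cyclic for the backward shift.

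\begin{lemma}\label{lacunary}
Let $B$ be a closed unital subalgebra of $H^\infty$ which is coherent or a GCD domain. If $d\in B$, $1/d\in H^\infty$ and $\bigcap_{m\geq0}d^mB\neq\{0\}$, then $1/d\in B$.
\end{lemma}

\begin{proof}
After multiplying $d$ by a constant, we have $\|1/d\|_\infty\leq1$. Put
\[
I=\bigcap_{m\geq0}d^mB,\qquad y=\sum_{j\geq1}\frac{d^{-j^2}}{j!}\in H^\infty.
\]
If $b\in I$, then $by\in B$, since $B$ is closed. As $I\neq\{0\}$, it follows that $y\in\mF(B)$ and $I\subset I_y$.

Conversely, let $b\in I_y$ and $m\geq1$. For $k\geq m$,
\[
k!\,d^{k^2-m}\,by-\sum_{j<k}\frac{k!}{j!}\,d^{k^2-j^2-m}\,b
=bd^{-m}+b\sum_{j>k}\frac{k!}{j!}\,d^{-(j^2-k^2+m)}.
\]
The left side belongs to $B$, because $k^2-j^2\geq2k-1\geq m$ for $j<k$. The last sum has norm at most $\sum_{i\geq1}(k+1)^{-i}=1/k$. Letting $k\to\infty$ gives $bd^{-m}\in B$. Hence $I=I_y$.

By Lemma~\ref{denominators}, the nonzero ideal $I$ is finitely generated. Clearly $dI=I$, so Nakayama's lemma gives $dB=B$.
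\end{proof}

\begin{proof}[Proof of Theorem~\ref{smallest}]
Since $B$ is closed, it contains $A$. By Corollary~\ref{dense}, it is enough to show that $h\in B$ whenever $h\in A_U$, with $U$ open and of full measure.

Take $p$ from Proposition~\ref{classical}(1) for $E=\mT\setminus U$, and put $e_m=1-p^m$. Both $e_m$ and $e_mh$ belong to $A$. So $h\in\mF(B)$ and $e_m\in I_h$. By Lemma~\ref{denominators} we have $I_h=g_1B+\dots+g_nB$, where in case (a) we can take $n=1$.

The ideal $I_h$ is closed, as $h$ is bounded. We apply the open mapping theorem to the surjection $B^n\to I_h$ defined by the generators. Since $\|e_m\|_\infty\leq2$, there is a constant $C$ such that
\[
e_m=\sum_{j=1}^nx_{m,j}\,g_j,\qquad x_{m,j}\in B,\quad\|x_{m,j}\|_\infty\leq C,
\]
for all $m$. As $e_m\to1$ pointwise in $\mD$, we obtain
\begin{equation}\label{lower}
\sum_{j=1}^n|g_j(z)|\geq\frac1C\qquad(z\in\mD).
\end{equation}

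In case (b), the corona property now gives $1\in I_h$, and so $h\in B$.

In case (a), write $d=g_1$. Then $I_h=dB$, and $1/d\in H^\infty$ by \eqref{lower}. Consider
\[
J=\Big\{b\in B:\lim_{m\to\infty}\|bp^m\|_\infty=0\Big\},
\]
which contains the nonzero function $1-p$. If $b\in J$, then $bh$ is the uniform limit of the functions $b\,(e_mh)\in B$. Hence $b\in I_h$, that is, $b/d\in B$. Since $1/d$ is bounded, we even have $b/d\in J$. Iterating, we find that $J\subset\bigcap_md^mB$. By Lemma~\ref{lacunary}, $d$ is invertible in $B$. So again $1\in I_h$ and $h\in B$.
\end{proof}

The algebras $A_S$ are closed and have the corona property \cite{D,SasAS}, and $A_S$ does not contain $\calR$ unless $S$ is empty. So the restriction on $S$ in \cite{Sas07} can be removed.

\begin{corollary}
If $S\subset\mT$ is nonempty, then $A_S$ is neither coherent nor a GCD domain.
\end{corollary}

\section{An inverse-closed GCD Banach algebra containing $RH^\infty$ is closed}\label{rigidity}

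In this section $B$ is a GCD domain as in Theorem~\ref{norm}, with norm $\|\cdot\|$. Since $B$ is inverse-closed, the spectrum of $x\in B$ is the closure of $x(\mD)$. Hence
\begin{equation}\label{radius}
\lim_{m\to\infty}\|x^m\|^{1/m}=\|x\|_\infty\leq\|x\|.
\end{equation}
We first prove an estimate for each point of the plane, and then combine these estimates by a spectral argument.

\begin{lemma}\label{estimate}
For every $\lambda\in\mC$ there is a constant $C_\lambda$ such that
\[
\|x\|\leq C_\lambda\big(\|(z-\lambda)x\|+\|x\|_\infty\big)\qquad(x\in B).
\]
\end{lemma}

\begin{proof}
Put $g=z-\lambda$. If $|\lambda|>1$, then $g$ is invertible in $B$ and the claim is clear. So let $|\lambda|\leq1$. By the open mapping theorem, it suffices to show that $B$ is complete in the norm $\|gx\|+\|x\|_\infty$. Let $(x_k)$ be a Cauchy sequence in this norm. Then $x_k$ converges uniformly to some $h\in H^\infty$, we have $gh\in B$, and $gx_k\to gh$ in $B$. It only remains to prove that $h\in B$.

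By Lemma~\ref{denominators}, $I_h=dB$ for some $d\in B$. Put $f=dh\in B$. Since $g\in I_h$, we have $g=dq$ with $q\in B$. Note that if $1/d$ is bounded, then $1/d\in B$, and so $h\in B$.

The map $x\mapsto(xd,xf)$ is a continuous bijection of $B$ onto $\{(b,c)\in B^2:c=bh\}$. This subspace of $B^2$ is closed, by \eqref{radius}. So there is a constant $C$ with
\begin{equation}\label{below}
\|x\|\leq C\max\{\|xd\|,\|xf\|\}\qquad(x\in B).
\end{equation}

\medskip
\noindent{\bf Case when $|\lambda|<1$.} Here $d(\lambda)q(\lambda)=0$. If $q(\lambda)=0$, then $1/d=q/g$ is bounded, and we are done. If $d(\lambda)=0$, then $1/q=d/g$ is bounded, and so $1/q\in B$. Hence $dx_k\to f$ in $B$. Fix $l$ with $C\|f-dx_l\|\leq\frac12$. Then \eqref{below} gives
\[
\|x\|\leq C(1+\|x_l\|)\|xd\|+\tfrac12\|x\|\qquad(x\in B).
\]
So multiplication by $d$ is bounded below on $B$. Consequently $(x_k)$ is a Cauchy sequence in $B$, and $h\in B$.

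\medskip
\noindent{\bf Case when $|\lambda|=1$.} We first transfer \eqref{below} to the supremum norm. Applying it $m$ times, starting with the element $x^m$, we get
\[
\|x^m\|\leq C^m\max_{i+j=m}\|x^md^if^j\|\leq C^m\max_{i+j=m}\|(xd)^i\|\,\|(xf)^j\|.
\]
Let $t>\max\{\|xd\|_\infty,\|xf\|_\infty\}$. By \eqref{radius} there is $M$ such that $\|(xd)^i\|\leq Mt^i$ and $\|(xf)^i\|\leq Mt^i$ for all $i\geq0$. Thus $\|x^m\|\leq M^2(Ct)^m$, and so $\|x\|_\infty\leq Ct$. Since $f=dh$, we conclude that
\[
\|x\|_\infty\leq C'\|xd\|_\infty\qquad(x\in B),\qquad\text{where }C'=C\max\{1,\|h\|_\infty\}.
\]
Now take $x=q/(z-r\lambda)\in B$ with $r>1$. Then $xd=(z-\lambda)/(z-r\lambda)$ has modulus at most $1$ in $\mD$. Hence $|q(z)|\leq C'|z-r\lambda|$ in $\mD$. Letting $r\to1$ shows that $1/d=q/g$ is bounded, and so $h\in B$.
\end{proof}

The last step uses a quotient of a sequence space, in the manner of Berberian \cite{Be}.

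\begin{proof}[Proof of Theorem~\ref{norm}]
Let $Y$ be the Banach space of all bounded sequences $(x_k)$ in $B$ with $\|x_k\|_\infty\to0$. Let $Y_0$ be the closed subspace of those with $\|x_k\|\to0$. The norm of the Banach space $X=Y/Y_0$ is given by $\limsup_k\|x_k\|$. Multiplication by $z$ induces a bounded operator $T$ on $X$, and Lemma~\ref{estimate} gives
\[
\|\xi\|_X\leq C_\lambda\|(T-\lambda)\xi\|_X\qquad(\xi\in X,\ \lambda\in\mC).
\]
So $T$ has no approximate eigenvalues. But a bounded operator on a nonzero complex Banach space always has one, namely any boundary point of its spectrum. Therefore $X=\{0\}$.

This means that there is no sequence in $B$ with $\|x_k\|=1$ and $\|x_k\|_\infty\to0$. Together with \eqref{radius}, it shows that the two norms are equivalent. Hence $B$ is closed in $H^\infty$, and Theorem~\ref{smallest}(a) gives $\calR\subset B$.
\end{proof}

\section{A coherent Banach algebra need not be closed}\label{example}

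Finally, we show that coherence cannot replace the GCD property in Theorem~\ref{norm}, and that completeness in some norm cannot replace closedness in Theorem~\ref{smallest}(b). Let $a_j=1-2^{-j}$, $j\geq1$, so that $a_{2j}-a_{2j-1}=4^{-j}$. Put
\[
B=\Big\{f\in H^\infty:\ \|f\|:=\|f\|_\infty+\sup_{j\geq1}4^j|f(a_{2j})-f(a_{2j-1})|<\infty\Big\}.
\]

\begin{theorem}
$B$ is an inverse-closed Banach algebra which contains $RH^\infty$, has the corona property and is coherent. It does not contain the disc algebra, and so it is not closed in $H^\infty$.
\end{theorem}

\begin{proof}
It is immediate from the definition that $B$ is an inverse-closed Banach algebra which contains $RH^\infty$ and does not contain $\sqrt{1-z}$.

The sequence $(a_j)$ is interpolating \cite[Chapter VII]{G}. So the homomorphism
\[
\pi:H^\infty\to\ell^\infty\times\ell^\infty,\qquad\pi(f)=\big((f(a_{2j-1}))_j,(f(a_{2j}))_j\big),
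\]
is onto. Its kernel is $\beta H^\infty$, where $\beta$ is the Blaschke product with zeros $a_j$. Every $f$ with $\pi(f)$ of the form $(u,u)$ belongs to $B$. Choose $e$ with $\pi(e)=(0,1)$. Since $(u,v)=(u,u)+(v-u,v-u)(0,1)$, we have $H^\infty=B+Be$. By Nakayama's lemma, an ideal $I$ of $B$ with $IH^\infty=H^\infty$ equals $B$. So the corona property passes from $H^\infty$ to $B$.

Let $F\in B^{m\times n}$ have nonzero kernel. As in the proof of Theorem~\ref{basis}, its kernel in $(H^\infty)^n$ has the form $\Theta(H^\infty)^k$. Its kernel in $B^n$ is then $\Theta M$, where
\[
M=\{y\in(H^\infty)^k:\Theta y\in B^n\}.
\]
The $B$-module $M$ contains $\beta(H^\infty)^k$, which is finitely generated because $H^\infty=B+Be$. The quotient is $\pi(M)$. It consists of the pairs $(u,v)$ of bounded sequences in $\mC^k$ such that
\[
\Theta(a_{2j})v_j-\Theta(a_{2j-1})u_j-4^{-j}w_j=0\qquad(j\geq1)
\]
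for some bounded sequence $(w_j)$ in $\mC^n$. Thus $\pi(M)$ is an image of the kernel of a matrix $(L_j)_j$ over $\ell^\infty$. Such a kernel is generated over $\ell^\infty$ by the finitely many columns of $(\Pi_j)_j$, where $\Pi_j$ is the orthogonal projection onto $\ker L_j$. As $\pi(B)$ contains the diagonal copy of $\ell^\infty$, the module $\pi(M)$ is finitely generated over $B$. Hence so are $M$ and $\Theta M$, and $B$ is coherent.
\end{proof}

\end{document}
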